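\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\Mt}{\tilde{\mathcal M}}

\begin{document}
\begin{frontmatter}

\title{On the best condition number attainable by sine transform based bilateral preconditioning of an L2-type all-at-once system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The L2 formula in time and the fractional centered difference in space, on uniform meshes, turn a time-space fractional Bloch-Torrey equation with constant diffusion coefficient into a nonsymmetric all-at-once system. Zhao, Gu and Li bounded the condition number of the bilaterally preconditioned system by $2\sqrt3$ for time orders $\alpha<0.3624$. Let $\beta\in(1,2)$ be the space order and $\sigma=\sin(\pi\beta/2)$. We first prove that their preconditioner gives a condition number below $1+\frac76\sigma$ for every $\alpha\in(0,1)$ and all mesh sizes. Then, we show that a variant of the same cost gives a condition number below $1+\sigma<2$. This constant is optimal in the following sense. If the steps $h$ and $\tau_t$ satisfy $h^\beta\tau_t^{-\alpha}\to0$, the infimum of the condition numbers over all left and right preconditioners that are block diagonalized by the spatial sine transform tends to $1+\sigma$. Explicit GMRES bounds and an extension to boxes in any dimension are also given.
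\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Fractional derivatives are a standard tool for describing anomalous transport, for instance in magnetic resonance studies of tissue \cite{Magin}. One of the resulting models is the time-space fractional Bloch-Torrey equation
\begin{equation}\label{pde}
\begin{cases}
{}_0^C\mathcal D_t^\alpha u(x,t)=\kappa\,\dfrac{\partial^\beta u(x,t)}{\partial|x|^\beta}+f(x,t), & x\in(x_L,x_R),\ t\in(0,T],\\
u(x,t)=0, & x\notin(x_L,x_R),\ t\in[0,T],\\
u(x,0)=\phi(x), & x\in(x_L,x_R).
\end{cases}
\end{equation}
Here $\kappa>0$ is constant, ${}_0^C\mathcal D_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, and $\partial^\beta/\partial|x|^\beta$ is the Riesz derivative of order $\beta\in(1,2)$.

Collecting all time levels of a difference scheme for \eqref{pde} gives an all-at-once system, which can be solved in parallel if a good preconditioner is available. Lin, Ng and Zhi \cite{LNZ} introduced a two-sided preconditioner for systems of this kind. Huang, Lin, Ng and Sun \cite{HLNS} proved that the $\tau$-preconditioned matrix of a discrete Riesz derivative has its spectrum in $(1/2,3/2)$. Zhao, Gu and Li \cite{ZGL} combined these ideas with the L2 formula of Alikhanov and Huang \cite{AH}. Their main result \cite[Theorem 3.4]{ZGL} bounds the condition number by $2\sqrt3$ for $\alpha\in(0,0.3624)$. Later, Lin, Dong and Hon \cite{LDH} rescaled the $\tau$-matrix and obtained the bound $3$ for the L1 formula, all $\alpha\in(0,1)$ and a class of spatial schemes. Huang, Fung, Hon and Lin \cite{HFHL} gave an abstract version of this estimate and applied it to the $\theta$-method. For variable coefficients, see the GLT analysis of Khan and Serra-Capizzano \cite{KS}.

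To our knowledge, $3$ is the smallest bound available for these all-at-once preconditioners with the Riesz derivative, and no matching lower bound is known. In this paper, we determine the best constant for the system of \cite{ZGL}, that is, for uniform meshes and the fractional centered difference. Denote
\[
s=\beta/2,\qquad \sigma=\sin(\pi s)\in(0,1).
\]
We prove the following for all $\alpha\in(0,1)$ and $\beta\in(1,2)$.
\begin{itemize}
\item[(a)] The preconditioner of \cite{ZGL}, unchanged, gives a condition number below $1+\frac76\sigma<\frac{13}6$ for all mesh sizes (Theorem \ref{thm:upper}).
\item[(b)] After a change of the eigenvalues of the $\tau$-matrix, the condition number is below $1+\sigma<2$ for all mesh sizes (Theorem \ref{thm:upper}).
\item[(c)] If $h^\beta\tau_t^{-\alpha}\to0$, no pair of preconditioners that are block diagonalized by the spatial sine transform has a limiting condition number below $1+\sigma$ (Theorem \ref{thm:lower}).
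\end{itemize}
Thus, in the regime of (c), the variant in (b) is asymptotically optimal in this class, and the preconditioner of \cite{ZGL} is optimal up to a factor $13/12$. Both upper bounds tend to $1$ as $\beta\to2$.

The main work lies in the constants. Removing the restriction on $\alpha$ only requires a positivity property that is implicit in \cite{AH}. The constant $1+\sigma$ comes from a positive vector on which the spatial Toeplitz matrix can be evaluated in closed form. This vector is a discrete counterpart of the function $(1-x^2)^{(\beta-1)/2}$ used by Dyda \cite{Dyda} for the fractional Hardy inequality on an interval. Ground state arguments for Hardy inequalities on the discrete half-line appear in \cite{DF,SW}. The passage from a spatial estimate to (b) follows \cite{LDH,HFHL}, whereas (a) needs a different argument.

Section \ref{sec2} sets up the system and treats its temporal matrix. Section \ref{sec3} describes the preconditioners and proves the upper and lower bounds. Section \ref{sec4} compares them with the condition numbers reported in \cite{ZGL}, and Section \ref{sec5} concludes.

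\section{The all-at-once system and its temporal matrix}\label{sec2}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa_2(X)=\|X\|\,\|X^{-1}\|$. For symmetric matrices, $X\preceq Y$ (or $X\prec Y$) means that $Y-X$ is positive semidefinite (or definite).

\subsection{The L2-type all-at-once system}

Let $M,N\ge2$, $h=(x_R-x_L)/N$ and $\tau_t=T/M$. For $k\ge0$, denote
\[
a_k=(k+1)^{1-\alpha}-k^{1-\alpha},\qquad
b_k=\frac{(k+1)^{2-\alpha}-k^{2-\alpha}}{2-\alpha}-\frac{(k+1)^{1-\alpha}+k^{1-\alpha}}2,
\]
and let $c_{-1}=0$, $c_0=a_0+b_0$ and $c_k=a_k+b_k-b_{k-1}$ for $k\ge1$. With $y_k=y(k\tau_t)$, the L2 formula \cite{AH} approximates the Caputo derivative at $(j+1)\tau_t$, $j\ge1$, by
\[
\frac{\tau_t^{-\alpha}}{\Gamma(2-\alpha)}\Big[\sum_{k=0}^jc_{j-k}(y_{k+1}-y_k)+b_j(y_2-3y_1+2y_0)\Big].
\]
The fractional centered difference \cite{CD} replaces the Riesz derivative by $-h^{-\beta}G_\beta$, where
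\[
G_\beta=(g_{i-j})_{i,j=1}^{N-1},\qquad g_k=g_{-k}=\frac{(-1)^k\,\Gamma(1+\beta)}{\Gamma(s-k+1)\Gamma(s+k+1)}.
\]
The $g_k$ are the Fourier coefficients of $\psi(\theta)=|2\sin(\theta/2)|^\beta$, so $G_\beta\succ0$. By the reflection formula, $g_k=-w_k$ for $k\ge1$, where
\begin{equation}\label{w}
w_x=\frac\sigma\pi\,\frac{\Gamma(1+\beta)\Gamma(x-s)}{\Gamma(x+s+1)}=\frac\sigma\pi\int_0^1t^{x-s-1}(1-t)^\beta\,dt,\qquad x\ge1.
\end{equation}
Hence $w_x$ is positive and decreasing, and $w_x\sim\frac\sigma\pi\Gamma(1+\beta)x^{-1-\beta}$ as $x\to\infty$.

As in \cite{ZGL}, the first time level is computed separately. The levels $2,\dots,M$ then solve a linear system with the matrix
\begin{equation}\label{system}
\Mt=\kappa G_\beta\otimes I+I\otimes A_t,\qquad A_t=\frac{h^\beta\tau_t^{-\alpha}}{\Gamma(2-\alpha)}\,C .
\end{equation}
Here $C$ is lower triangular of order $M-1$, with
\begin{equation}\label{C}
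C_{i1}=c_{i-1}-c_{i-2}+b_i,\qquad C_{ij}=c_{i-j}-c_{i-j-1}\quad(2\le j\le i).
\end{equation}

\subsection{Positive definiteness for all time orders}

The restriction on $\alpha$ in \cite{ZGL} enters through the sign of $c_2-c_1$ in a Gershgorin argument. It disappears once a multiple of the BDF2 matrix is split off. A similar splitting underlies the energy inequality \cite[Lemma 2.6]{AH}. We include a direct proof.

\begin{lemma}\label{lem:time}
For every $\alpha\in(0,1)$, we have $A_t+A_t^T\succ0$.
\end{lemma}
\begin{proof}
Let $\nu(x)=\alpha(1-\alpha)x^{-1-\alpha}$. Jensen's inequality and the error formula of the trapezoidal rule give
\[
a_k-a_{k+1}=\int_0^1\!\!\int_0^1\nu(k+x+y)\,dx\,dy\ge\nu(k+1),\qquad
b_k=\frac12\int_0^1x(1-x)\nu(k+x)\,dx.
\]
So $b_k$ is positive and decreasing, and $b_k\le\nu(k)/12$ for $k\ge1$.

Let $J$ be the lower shift matrix and write $C=b_0(3I-4J+J^2)+\bar C$. The symmetric part of $3I-4J+J^2$ is a Toeplitz matrix with symbol $2(1-\cos\theta)^2\ge0$. It thus suffices to show that $\bar C+\bar C^T\succ0$. The matrix $\bar C$ has the form \eqref{C}, with $c_k$ replaced by
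\[
\bar c_0=1-2b_0,\qquad \bar c_1=a_1+b_1,\qquad \bar c_k=c_k\quad(k\ne0,1).
\]
We claim that $\bar c_k-\bar c_{k+1}>b_{k+2}$ for all $k\ge0$. For $k=0$, this follows from
\[
\bar c_0=\frac{2(1-\alpha)}{2-\alpha}\ge1-\alpha+\frac{\nu(1)}2,\qquad a_1\le1-\alpha,\qquad b_1+b_2\le\frac{\nu(1)}6 .
\]
For $k=1$, we have $\bar c_1-\bar c_2-b_3=a_1-a_2+2b_1-b_2-b_3>0$. For $k\ge2$, we have $\nu(k-1)\le9\nu(k+1)$, and therefore
\[
\bar c_k-\bar c_{k+1}-b_{k+2}=a_k-a_{k+1}-b_{k-1}+(2b_k-b_{k+1}-b_{k+2})>\nu(k+1)-\tfrac1{12}\nu(k-1)>0.
\]
By the claim, the off-diagonal entries of $\bar C$ are nonpositive and $\bar c_k$ decreases strictly to its limit $0$. The $i$th row sum of $\bar C$ is $\bar c_{i-1}+b_i>0$, and the $j$th column sum is at least $\bar c_{M-1-j}>0$. Hence $\bar C+\bar C^T$ is strictly diagonally dominant with a positive diagonal.
\end{proof}

\section{Bilateral preconditioning and the optimal condition number}\label{sec3}

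\subsection{Two bilateral preconditioners}

For symmetric positive definite $G$ and $S$ and a real square matrix $A$, define
\begin{equation}\label{K}
P_l=S^{-\frac12}\otimes A+S^{\frac12}\otimes I,\qquad P_r=S^{\frac12}\otimes I,\qquad
K=P_l^{-1}(G\otimes I+I\otimes A)P_r^{-1}.
\end{equation}
For the system \eqref{system}, we take $G=\kappa G_\beta$ and $A=A_t$, and consider two choices of $S$.

Let $\theta_j=j\pi/N$ and $q_j=\sqrt{2/N}\,(\sin i\theta_j)_{i=1}^{N-1}$. These vectors are the columns of the symmetric orthogonal sine matrix $Q$. The choice in \cite{ZGL} is $S=\kappa G_\tau$, where $G_\tau=G_\beta+W$ and
\[
W_{ij}=\begin{cases}w_{i+j},&i+j\le N-2,\\ 0,&|i+j-N|\le1,\\ w_{2N-i-j},&i+j\ge N+2.\end{cases}
\]
We write $K_\tau$ for the corresponding matrix $K$.

Let $L=\operatorname{tridiag}(-1,2,-1)$ be of order $N-1$, so that $L^sq_j=\psi(\theta_j)q_j$. Such $\tau$-matrices, obtained by sampling the symbol, were studied in \cite{NSV}. Our second choice is
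\[
S=\kappa(1+\sigma)^{-1/2}L^s,
\]
and we write $K_\sigma$ for the corresponding matrix $K$.

Both $L^s$ and $G_\tau$ act on a vector by extending it to an odd $2N$-periodic sequence, convolving, and restricting. The kernel is $(g_k)_{k\in\mathbb Z}$ for $L^s$ and $(g_k)_{|k|\le N-2}$ for $G_\tau$. Consequently,
\begin{equation}\label{images}
(L^s)_{ij}=\sum_{m\in\mathbb Z}(g_{i-j+2mN}-g_{i+j+2mN}),\qquad
G_\tau q_j=\lambda_jq_j,\quad\lambda_j=\psi(\theta_j)+2\sum_{k\ge N-1}w_k\cos k\theta_j .
\end{equation}
The two choices of $S$ differ only in their eigenvalues. The implementation in \cite[Section 3.1]{ZGL} therefore applies to both, at the same cost of $\mathcal O(MN\log(MN))$ operations per product.

\subsection{Comparison of the spatial matrices}

We start with an exact identity. Denote
\[
v_j=\frac{\Gamma(j+s-\frac12)\,\Gamma(N-j+s-\frac12)}{\Gamma(j)\,\Gamma(N-j)}>0\quad(1\le j\le N-1),\qquad
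\gamma(i)=\frac{\Gamma(i-\frac12)}{\Gamma(i+s)}\quad(i\in\mathbb Z).
\]

\begin{lemma}\label{lem:ground}
There is a constant $D=D(N,\beta)>0$ such that
\[
F(i):=\sum_{j=1}^{N-1}g_{i-j}v_j=D\,\gamma(i)\,\gamma(N-i)\qquad\text{for all }i\in\mathbb Z.
\]
\end{lemma}
\begin{proof}
Let $n=N-2$, and let $(x)_m$ be the rising factorial. We use the Pfaff-Saalsch\"utz formula \cite[Theorem 2.2.6]{AAR}:
\[
\sum_{m=0}^n\frac{(-n)_m(a)_m(b)_m}{m!\,(c)_m(1+a+b-c-n)_m}=\frac{(c-a)_n(c-b)_n}{(c)_n(c-a-b)_n}.
\]
Since $g_{k+1}/g_k=(k-s)/(k+s+1)$ for every $k\in\mathbb Z$, we have
\[
g_{1+m-i}=g_{1-i}\frac{(1-i-s)_m}{(2-i+s)_m},\qquad
v_{1+m}=v_1\frac{(s+\frac12)_m(-n)_m}{m!\,(\frac12-s-n)_m}.
\]
Take $a=s+\frac12$, $b=1-i-s$ and $c=2-i+s$. Then $1+a+b-c-n=\frac12-s-n$, and no denominator vanishes because $\frac12<s<1$. We get
\[
F(i)=v_1\frac{(1+\beta)_n}{(s+\frac12)_n}\cdot g_{1-i}\frac{(\frac32-i)_n}{(2-i+s)_n}.
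\]
Finally, $\Gamma(\frac32-i)\Gamma(i-\frac12)=(-1)^{i-1}\pi$ gives
\[
g_{1-i}\frac{(\frac32-i)_n}{(2-i+s)_n}=\frac{(-1)^{i-1}\Gamma(1+\beta)}{\Gamma(i+s)\Gamma(\frac32-i)}\,\gamma(N-i)=\frac{\Gamma(1+\beta)}\pi\,\gamma(i)\gamma(N-i).\qedhere
\]
\end{proof}

The values of $F$ outside the grid control the Hankel corrections. Let
\[
\sigma_N=\sigma\Big(1-\frac6{5N}\Big),\qquad \hat W_{ij}=w_{i+j}+w_{2N-i-j}\quad(1\le i,j\le N-1).
\]

\begin{lemma}\label{lem:hankel}
If $X$ is symmetric and $0\le X_{ij}\le\hat W_{ij}$ for all $i,j$, then $X\preceq\sigma_NG_\beta$.
\end{lemma}
\begin{proof}
Let $1\le i\le N-1$. By Lemma \ref{lem:ground}, $(G_\beta v)_i=F(i)=F(N-i)>0$ and
\[
(\hat Wv)_i=-F(-i)-F(2N-i)=-F(-i)-F(-(N-i)).
\]
The reflection formula yields
\[
-\frac{\gamma(-i)}{\gamma(i)}=\sigma\,\frac{\Gamma(i+1-s)\Gamma(i+s)}{\Gamma(i-\frac12)\Gamma(i+\frac32)}\le\sigma .
\]
The inequality holds because $\Gamma$ is log-convex, both pairs of arguments have the sum $2i+1$, and the upper pair lies between the lower pair. Since $s>\frac12$, we also have
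\[
\frac{\gamma(N+i)}{\gamma(N-i)}=\prod_{k=N-i}^{N+i-1}\frac{k-\frac12}{k+s}\le\frac{N-i-\frac12}{N+i-\frac12}\le\frac{N-i-\frac12}{N+\frac12}.
\]
Thus $-F(-i)/F(i)\le\sigma(N-i-\frac12)/(N+\frac12)$. Adding the same inequality with $N-i$ in place of $i$, we obtain
\[
\frac{(\hat Wv)_i}{(G_\beta v)_i}\le\sigma\,\frac{N-1}{N+\frac12}=\sigma\Big(1-\frac3{2N+1}\Big)\le\sigma_N,
\]
where the last step uses $N\ge2$. So $Y=\sigma_NG_\beta-X$ satisfies $Yv\ge0$ entrywise, and its off-diagonal entries are nonpositive. For every real vector $u$,
\[
u^TYu=\sum_i\frac{(Yv)_i}{v_i}u_i^2-\frac12\sum_{i\ne j}Y_{ij}v_iv_j\Big(\frac{u_i}{v_i}-\frac{u_j}{v_j}\Big)^2\ge0.\qedhere
\]
\end{proof}

The first inequality in the next lemma is a case of the operator Jensen inequality. Its continuous analogue is proved in \cite{MN}.

\begin{lemma}\label{lem:Ls}
We have $G_\beta\preceq L^s\preceq(1+\sigma_N)G_\beta$.
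\end{lemma}
\begin{proof}
Let $\mathcal L$ be the operator on $\ell^2(\mathbb Z)$ with symbol $2-2\cos\theta$, and let $V:\mathbb R^{N-1}\to\ell^2(\mathbb Z)$ be the extension by zero. Then $L=V^*\mathcal LV$ and $G_\beta=V^*\mathcal L^sV$. For $r>0$,
\[
u^T(L+rI)^{-1}u=\max_y\{2u^Ty-y^T(L+rI)y\}\le\langle Vu,(\mathcal L+rI)^{-1}Vu\rangle,
\]
since the right side is the same maximum over all of $\ell^2(\mathbb Z)$. The formula $x^s=\frac\sigma\pi\int_0^\infty r^{s-1}\big(1-\frac r{r+x}\big)dr$ now gives $G_\beta\preceq L^s$.

For the second inequality, let $p=|i-j|$ and $q=\min\{i+j,2N-i-j\}$, so that $p<q\le N$. By \eqref{images},
\[
(L^s-G_\beta)_{ij}=(w_q+w_{2N-q})-(w_{2N-p}+w_{2N+p})+(w_{2N+q}+w_{4N-q})-(w_{4N-p}+w_{4N+p})+\cdots .
\]
The indices are nondecreasing from left to right, so this is an alternating series with nonincreasing terms. Its sum lies between $0$ and $w_q+w_{2N-q}=\hat W_{ij}$. Lemma \ref{lem:hankel} completes the proof.
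\end{proof}

For the fractional centered difference, the following theorem replaces the interval $(1/2,3/2)$ of \cite{HLNS} and \cite[Theorem 3.3]{ZGL}.

\begin{theorem}\label{thm:tau}
Let $\delta_N=0$ for $N\le4$ and $\delta_N=\sigma\big(\frac1{30}+\frac3{5N}\big)$ for $N\ge5$. Then $G_\tau\succ0$ and
\[
\frac1{1+\sigma_N}\,G_\tau\preceq G_\beta\preceq(1+\delta_N)\,G_\tau .
\]
\end{theorem}
\begin{proof}
The first inequality is Lemma \ref{lem:hankel} with $X=W$. The second one implies $G_\tau\succ0$. It is clear for $N\le4$, because $W$ is then diagonal and nonnegative.

Let $N\ge5$ and $\rho_j=2\sin(\theta_j/2)$. We have $\cos(N+m)\theta_j=(-1)^j\cos m\theta_j$ and, for $0<t<1$,
\[
0<1+2\sum_{m\ge1}t^m\cos m\theta_j=\frac{1-t^2}{(1-t)^2+t\rho_j^2}\le\frac{t^{-1/2}+t^{1/2}}{2\rho_j}.
\]
Insert \eqref{w} into \eqref{images}, and use $\psi(\theta_j)=\rho_j^\beta$ and $\rho_j\ge\rho:=\rho_1$. This gives
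\begin{equation}\label{rel}
\frac{|\lambda_j-\psi(\theta_j)|}{\psi(\theta_j)}\le\frac{2w_{N-1}+w_N}{\rho^\beta}+\frac{w_{N-1/2}+w_{N+1/2}}{2\rho^{\beta+1}}.
\end{equation}
The concavity of the sine on $[0,\pi/6]$ and the Taylor expansion of the cosine show that
\[
\rho\ge3/N,\qquad \rho^2\ge\pi^2N^{-2}(1-N^{-2}).
\]
For fixed $x\ge N-1\ge4$, the quantity
\[
\frac{w_x}{\sigma\rho^\beta}=\frac1\pi\int_0^1t^{x-1}\Big(\frac{1-t}{\rho\sqrt t}\Big)^\beta dt
\]
is convex in $\beta$. The integral expression equals $1/(\pi\rho(x^2-\frac14))$ at $\beta=1$ and $2/(\pi\rho^2x(x^2-1))$ at $\beta=2$. Since $\rho x\ge12/5$ and $(x^2-\frac14)/(x^2-1)\le21/20$, the first value is the larger one. Hence the right side of \eqref{rel}, divided by $\sigma$, is at most
\[
\frac N{3\pi}\Big(\frac2{(N-1)^2-\frac14}+\frac1{N^2-\frac14}\Big)+\frac1{\pi\rho^2(N^2-1)}
\le\frac{4.2}{3\pi N}+\frac1{\pi^3(1-N^{-2})^2}\le\frac1{31}+\frac1{2N}=:\eta .
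\]
In the last step, we used $4.2/(3\pi)<0.45$, $\pi^3>31$ and $(1-N^{-2})^{-2}\le1+3/(5N)$.

By Lemma \ref{lem:Ls}, $G_\tau\succeq(1-\sigma\eta)L^s\succeq(1-\sigma\eta)G_\beta$. Since $\eta\le41/310$,
\[
\frac1{1-\sigma\eta}-1\le\frac{\sigma\eta}{1-\eta}=\sigma\Big(\frac1{30}+\frac{31}{30}\cdot\frac1{2N(1-\eta)}\Big)\le\sigma\Big(\frac1{30}+\frac{961}{1614\,N}\Big)\le\delta_N .\qedhere
\]
\end{proof}

\subsection{The condition numbers of the preconditioned matrices}

One more lemma is needed. Part (iii) and its proof are taken from \cite[Theorem 7]{LDH} and \cite[Theorem 3.2]{HFHL}; see also \cite{LNZ,ZGL}. Part (ii) treats the unbalanced case, in which $S$ is almost an upper bound for $G$.

\begin{lemma}\label{lem:abstract}
Let $G,S\succ0$ and $A+A^T\succeq0$. Then the matrix $K$ in \eqref{K} is well defined and has the following properties.
\begin{itemize}
\item[(i)] If $(1-\varepsilon)S\preceq G\preceq(1+\delta)S$ with $\varepsilon,\delta\ge0$, then $\|I-K\|\le\max\{\varepsilon,\delta\}$.
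\item[(ii)] If in addition $0<\varepsilon\le\frac12$, then $\|K\|\le1+\frac\varepsilon6+\max\{0,\delta-\frac\varepsilon{15}\}$.
\item[(iii)] If $\chi^{-1}S\prec G\preceq\chi S$ with $\chi>1$, then $\kappa_2(K)<\chi^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z=S^{-1}\otimes A$. Then $Z+Z^T\succeq0$, so $P_l=(S^{1/2}\otimes I)(I+Z)$ is nonsingular. With $R=(I+Z)^{-1}$ and $E=(I-S^{-1/2}GS^{-1/2})\otimes I$, we have
\[
K=I-RE.
\]
Since $\|(I-Z)y\|\le\|(I+Z)y\|$ for all $y$, the matrix $U=2R-I=(I-Z)(I+Z)^{-1}$ satisfies $\|U\|\le1$. Thus $\|R\|\le1$. The spectrum of the symmetric matrix $E$ lies in $[-\delta,\varepsilon]$, which proves (i).

For (ii), first let $E_0$ be any symmetric matrix with spectrum in $[-\frac1{30},\frac12]$. From $R=(I+U)/2$ and the Cauchy-Schwarz inequality, we get
\begin{align*}
\|(I-RE_0)y\|^2&\le\big(\|y-\tfrac12E_0y\|+\|\tfrac12E_0y\|\big)^2\\
&\le\tfrac{60}{53}\|y-\tfrac12E_0y\|^2+\tfrac{60}7\|\tfrac12E_0y\|^2
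=\tfrac{60}{53}\,y^T\big(I-E_0+\tfrac{15}7E_0^2\big)y .
\end{align*}
The convex polynomial $1-x+\frac{15}7x^2$ equals $\frac{29}{28}$ at both $x=-\frac1{30}$ and $x=\frac12$. Therefore
\[
\|I-RE_0\|^2\le\tfrac{435}{371}<\big(\tfrac{13}{12}\big)^2.
\]
Now truncate the eigenvalues of $E$ from below at $-\varepsilon/15$. This writes $E=2\varepsilon E_0+E_1$, with $E_0$ as above and $\|E_1\|\le\max\{0,\delta-\varepsilon/15\}$. Then (ii) follows from
\[
K=(1-2\varepsilon)I+2\varepsilon(I-RE_0)-RE_1 .
\]

For (iii), let $\hat P=G^{-1/2}\otimes A+G^{1/2}\otimes I$, so that $K=(P_l^{-1}\hat P)(G^{1/2}S^{-1/2}\otimes I)$. We have
\[
\hat P\hat P^T=G\otimes I+I\otimes(A+A^T)+G^{-1}\otimes AA^T,
\]
and $P_lP_l^T$ is the same expression with $S$ in place of $G$. A term by term comparison gives $\chi^{-1}P_lP_l^T\preceq\hat P\hat P^T\preceq\chi P_lP_l^T$. Hence $\kappa_2(P_l^{-1}\hat P)\le\chi$. Moreover, $\kappa_2(G^{1/2}S^{-1/2})<\chi$, and (iii) follows.
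\end{proof}

We can now prove the upper bounds.

\begin{theorem}\label{thm:upper}
For all $\alpha\in(0,1)$, $\beta\in(1,2)$, $\kappa>0$ and $M,N\ge2$, we have
\[
\kappa_2(K_\tau)<1+\frac76\sin\frac{\pi\beta}2,\qquad \kappa_2(K_\sigma)<1+\sin\frac{\pi\beta}2 .
\]
Moreover,
\[
\|K_\tau^{-1}\|<1+\sigma,\qquad\|I-K_\tau\|<\frac\sigma{1+\sigma},\qquad\|I-K_\sigma\|\le\sqrt{1+\sigma}-1 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:time}, we may apply Lemma \ref{lem:abstract}. Let $\varepsilon_N=\sigma_N/(1+\sigma_N)$ and $\varepsilon=\sigma/(1+\sigma)$, so that $\varepsilon_N<\varepsilon<\frac12$. For $N\ge5$, we have $\delta_N<\sigma/6<\frac{19}{50}\sigma\le\varepsilon_N$. Hence $\delta_N\le\varepsilon_N$ for all $N$. Theorem \ref{thm:tau} and Lemma \ref{lem:abstract}(i) give
\[
\|I-K_\tau\|\le\varepsilon_N<\varepsilon,\qquad\|K_\tau^{-1}\|\le\frac1{1-\varepsilon_N}=1+\sigma_N<1+\sigma.
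\]
Next, we apply Lemma \ref{lem:abstract}(ii) with $\varepsilon$ and $\delta_N$. Since $\varepsilon/15\ge\sigma/30$, it yields $\|K_\tau\|\le1+\frac\varepsilon6+\frac{3\sigma}{5N}$. Consequently,
\[
\kappa_2(K_\tau)\le\Big(1+\sigma-\frac{6\sigma}{5N}\Big)\Big(1+\frac\varepsilon6+\frac{3\sigma}{5N}\Big)
\le(1+\sigma)\Big(1+\frac\varepsilon6\Big)-\frac{3\sigma(1-\sigma)}{5N}<1+\frac76\sigma .
\]

For $K_\sigma$, let $\chi=\sqrt{1+\sigma}$ and $S=\kappa\chi^{-1}L^s$. By Lemma \ref{lem:Ls}, $\chi^{-1}S\prec\kappa G_\beta\preceq\chi S$. Parts (iii) and (i) of Lemma \ref{lem:abstract} give the two remaining bounds, because $1-\chi^{-1}\le\chi-1$.
\end{proof}

For a nonsymmetric matrix, a small condition number alone does not guarantee fast convergence of GMRES. The bounds on $\|I-K\|$ do.

\begin{corollary}
In exact arithmetic, the residuals of GMRES, full or restarted with any restart length, satisfy $\|r_k\|\le\varrho^k\|r_0\|$. Here $\varrho=\sigma/(1+\sigma)<\frac12$ for $K_\tau$, and $\varrho=\sqrt{1+\sigma}-1<0.415$ for $K_\sigma$.
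\end{corollary}
\begin{proof}
In a cycle of $m$ steps, compare the optimal residual polynomial with $(1-z)^m$.
\end{proof}

\begin{remark}
Only the property $A_t+A_t^T\succeq0$ of the temporal matrix was used. Theorem \ref{thm:upper} therefore also covers the L1 formula of \cite{LDH} and the $\theta$-method with $\theta\in[\frac12,1]$ of \cite{HFHL}, when they are combined with the fractional centered difference.
\end{remark}

\subsection{Optimality among sine transform based preconditioners}

Let $\mathcal S$ be the set of all matrices
\[
(Q\otimes I)\operatorname{blkdiag}(X_1,\dots,X_{N-1})(Q\otimes I),
\]
where $X_1,\dots,X_{N-1}$ are arbitrary real nonsingular matrices of order $M-1$. It contains both pairs of preconditioners defined above, and every pair \eqref{K} in which $S$ is diagonalized by $Q$. Denote
\[
\kappa_{\rm opt}=\inf_{P,P'\in\mathcal S}\kappa_2\big(P^{-1}\Mt P'^{-1}\big).
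\]

The lower bound is caused by vectors concentrated near an endpoint. They are modeled on the classical near-extremal sequences for Hilbert's inequality.

\begin{lemma}\label{lem:half}
For every $\sigma'<\sigma$, there is a nonzero, finitely supported real sequence $(u_i)_{i\ge1}$ such that
\[
\sum_{i,j\ge1}w_{i+j}u_iu_j>\sigma'\sum_{i,j\ge1}g_{i-j}u_iu_j .
\]
\end{lemma}
\begin{proof}
Both forms are continuous on $\ell^1$, so it suffices to find such a $u$ in $\ell^1$. For $0<r<1$, define $u$ by $\sum_iu_iz^{i-1}=(1-rz)^{-s-1/2}$. Since $|1-re^{\mathrm i\theta}|^2=(1-r)^2+4r\sin^2(\theta/2)$, we have, as $r\to1$,
\[
\sum_{i,j}g_{i-j}u_iu_j=\frac1\pi\int_0^\pi\frac{\psi(\theta)\,d\theta}{|1-re^{\mathrm i\theta}|^{\beta+1}}
\le\frac{r^{-s}}\pi\Big(1+\int_{1-r}^\pi\frac{d\theta}{2\sqrt r\sin(\theta/2)}\Big)=\frac{1+o(1)}\pi\log\frac1{1-r}.
\]
Fix $\zeta\in(0,1)$ and let $1-r<\zeta^2$. On the interval $1-\zeta\le t\le1-(1-r)/\zeta$, we have $1-rt\le(1+\zeta)(1-t)$. Hence, by \eqref{w},
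\[
\sum_{i,j}w_{i+j}u_iu_j=\frac\sigma\pi\int_0^1\frac{t^{1-s}(1-t)^\beta}{(1-rt)^{\beta+1}}\,dt\ge\frac\sigma\pi\,\frac{(1-\zeta)^{1-s}}{(1+\zeta)^{\beta+1}}\log\frac{\zeta^2}{1-r}.
\]
It remains to choose $\zeta$ small and then $r$ close to $1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, $\beta\in(1,2)$, $\kappa$, $T$ and $(x_L,x_R)$. Along any sequence of meshes with $h^\beta\tau_t^{-\alpha}\to0$, the following statements hold.
\begin{itemize}
\item[(i)] $\kappa_{\rm opt}\to1+\sigma$ and $\kappa_2(K_\sigma)\to1+\sigma$.
\item[(ii)] $\|K_\tau^{-1}\|\to1+\sigma$ and $\|I-K_\tau\|\to\sigma/(1+\sigma)$.
\item[(iii)] If $M$ is fixed, then $\liminf\kappa_2(K_\tau)>1+\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\tau_t\le T$, the assumption implies $N\to\infty$. It also gives $\omega:=(A_t)_{11}/\kappa\to0$, where $\omega>0$. For a symmetric matrix $Y$, denote
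\[
\mathcal P_Y=\kappa Y\otimes I+I\otimes A_t,\qquad
\mathcal R_Y(u)=\frac{u^T(Y+\omega I)u}{u^T(G_\beta+\omega I)u}.
\]
When the unknowns are ordered by time levels, $\Mt^{-1}\mathcal P_Y$ is block lower triangular. Its first diagonal block is $(G_\beta+\omega I)^{-1}(Y+\omega I)$. Thus
\begin{equation}\label{eig}
\max_{u\ne0}\mathcal R_Y(u)\ \text{ and }\ \min_{u\ne0}\mathcal R_Y(u)\ \text{ are eigenvalues of }\ \Mt^{-1}\mathcal P_Y.
\end{equation}
Let $u$ be a fixed sequence from Lemma \ref{lem:half}. For all large $N$, we have $u^TWu=\sum w_{i+j}u_iu_j$ and $u^TG_\beta u=\sum g_{i-j}u_iu_j$. Since $\sigma'<\sigma$ is arbitrary, it follows that
\begin{equation}\label{ray}
\liminf\,\max_{u\ne0}\mathcal R_Y(u)\ge1+\sigma\qquad\text{whenever }\|Y-G_\tau\|\to0 .
\end{equation}

(i) Let $\Pi_j=q_jq_j^T\otimes I$ and $\Pi(X)=\sum_j\Pi_jX\Pi_j$. In the sine basis, $\Pi$ extracts the block diagonal, so $\|\Pi(X)\|\le\|X\|$. We have $\Pi(\Mt)=\mathcal P_{G_F}$, where
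\[
G_F=\sum_j(q_j^TG_\beta q_j)\,q_jq_j^T .
\]
Let $P,P'\in\mathcal S$ and $X=P^{-1}\Mt P'^{-1}$. Since $P$ and $P'$ commute with every $\Pi_j$, we have $\Pi(X)=P^{-1}\mathcal P_{G_F}P'^{-1}$. Hence $X^{-1}\Pi(X)=P'(\Mt^{-1}\mathcal P_{G_F})P'^{-1}$, and \eqref{eig} gives
\begin{equation}\label{pinch}
\kappa_2(X)\ge\|X^{-1}\Pi(X)\|\ge\max_{u\ne0}\mathcal R_{G_F}(u).
\end{equation}
The right side does not depend on $P$ and $P'$. Furthermore,
\[
\|G_F-G_\tau\|=\max_j|q_j^TWq_j|\le\frac2N\sum_{i,k}W_{ik}\le\frac4N\sum_{k\ge2}(k-1)w_k\to0,
\]
because the series converges for $\beta>1$. By \eqref{ray}, $\liminf\kappa_{\rm opt}\ge1+\sigma$. On the other hand, $\kappa_{\rm opt}\le\kappa_2(K_\sigma)<1+\sigma$ by Theorem \ref{thm:upper}.

(ii) For $S=\kappa G_\tau$, we have $P_lP_r=\mathcal P_{G_\tau}$, so $K_\tau^{-1}$ is similar to $\Mt^{-1}\mathcal P_{G_\tau}$. By \eqref{eig} and \eqref{ray}, $K_\tau^{-1}$ has a real eigenvalue $\mu$ with $\liminf\mu\ge1+\sigma$. Now use $\|K_\tau^{-1}\|\ge\mu$, $\|I-K_\tau\|\ge1-1/\mu$ and Theorem \ref{thm:upper}.

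(iii) In view of (ii), we need $\liminf\|K_\tau\|>1$. Let $\Phi(y)=\min\{y,2-y\}^{-1-\beta}$ for $0<y<2$. Consider the signed measure with weights $1,-2,1$ at the points $\frac12-\zeta,\frac12,\frac12+\zeta$. The quadratic form with kernel $\Phi(x+y)$ takes on it the value
\[
2(1-2\zeta)^{-1-\beta}-8(1-\zeta)^{-1-\beta}+6=-4(1+\beta)\zeta+\mathcal O(\zeta^2),
\]
which is negative for small $\zeta>0$. By mollification, there is $\varphi\in C_c^\infty(0,1)$ with
\[
\mathcal I:=\int_0^1\!\!\int_0^1\Phi(x+y)\varphi(x)\varphi(y)\,dx\,dy<0.
\]
Let $u_i=\varphi(i/N)$. The asymptotics of $w_x$ and a Riemann sum give $N^{\beta-1}u^TWu\to\frac\sigma\pi\Gamma(1+\beta)\,\mathcal I$. The three zero antidiagonals of $W$ change this sum only by $\mathcal O(1/N)$.

Since $x^s\le N^{-\beta}+N^{2-\beta}x$ for $x\ge0$, Lemma \ref{lem:Ls} gives
\[
u^TG_\beta u\le N^{-\beta}\|u\|^2+N^{2-\beta}u^TLu=\mathcal O(N^{1-\beta}).
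\]
For fixed $M$, also $\omega\|u\|^2=\mathcal O(N^{1-\beta})$. Hence $\limsup\mathcal R_{G_\tau}(u)<1$. By \eqref{eig}, $K_\tau$ has an eigenvalue of at least $1/\mathcal R_{G_\tau}(u)$, and (iii) follows.
\end{proof}

\begin{remark}
The condition $h^\beta\tau_t^{-\alpha}\to0$ holds for $M=N\to\infty$ and for $N\sim M^{(3-\alpha)/2}\to\infty$, both of which are used in \cite{ZGL}. By (iii), the coefficient $\frac76$ in Theorem \ref{thm:upper} cannot be replaced by $1$. Thus the preconditioner of \cite{ZGL} does not always meet the bound $1+\sigma$.
\end{remark}

\subsection{Several space dimensions}

Consider \eqref{pde} on a box in $\mathbb R^d$, with the spatial operator $\sum_{\ell=1}^d\mu_\ell\,\partial^{\beta_\ell}/\partial|x_\ell|^{\beta_\ell}$. Here the $\mu_\ell>0$ are constants, and the directions are numbered so that $1<\beta_1\le\dots\le\beta_d<2$. Direction $\ell$ has $N_\ell\ge2$ subintervals of length $h_\ell$. In \eqref{K}, we take
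\[
A=\frac{\tau_t^{-\alpha}}{\Gamma(2-\alpha)}\,C,\qquad
G=\sum_{\ell=1}^d\mu_\ell h_\ell^{-\beta_\ell}\,I\otimes\dots\otimes G_{\beta_\ell}\otimes\dots\otimes I .
\]
Let $\sigma=\sin(\pi\beta_1/2)$, which is the largest of the numbers $\sin(\pi\beta_\ell/2)$. For $K_\tau$, the matrix $S$ is obtained by replacing each $G_{\beta_\ell}$ with its $\tau$-matrix. For $K_\sigma$, each $G_{\beta_\ell}$ is replaced with $(1+\sigma)^{-1/2}L^{\beta_\ell/2}$. The quantity $\kappa_{\rm opt}$ is defined with the $d$-dimensional sine transform.

\begin{theorem}
For all $\alpha\in(0,1)$ and all mesh sizes, $\kappa_2(K_\sigma)<1+\sigma$ and $\kappa_2(K_\tau)<1+\frac32\sigma$. If $N_1=\dots=N_d$, then $\kappa_2(K_\tau)<1+\frac76\sigma$. If the equation is fixed and $h_1^{\beta_1}\tau_t^{-\alpha}\to0$, then $\kappa_{\rm opt}$ and $\kappa_2(K_\sigma)$ tend to $1+\sigma$.
\end{theorem}
\begin{proof}
The inequalities in Lemma \ref{lem:Ls} and Theorem \ref{thm:tau} remain true when $\sigma$ is increased. They are also preserved by Kronecker products with identities and by positive combinations. So the proof of Theorem \ref{thm:upper} applies to $K_\sigma$, and to $K_\tau$ if all $N_\ell$ are equal.

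For general $N_\ell$, apply Lemma \ref{lem:abstract} to $K_\tau$ with $\varepsilon=\sigma/(1+\sigma)$ and $\delta=\sigma(\frac1{30}+\frac3{25})<\varepsilon$. This gives
\[
\kappa_2(K_\tau)\le(1+\sigma)\Big(1+\frac\varepsilon6+\frac{3\sigma}{25}\Big)<1+\frac32\sigma.
\]

For the limit, the proof of \eqref{pinch} applies with the $d$-dimensional sine basis, and $\Pi$ replaces each $G_{\beta_\ell}$ by the corresponding $G_F$. Test the resulting quotient on $u\otimes q_1\otimes\dots\otimes q_1$. By Lemma \ref{lem:Ls}, $h_\ell^{-\beta_\ell}q_1^TG_{\beta_\ell}q_1\le(\pi/(N_\ell h_\ell))^{\beta_\ell}$, which is independent of the mesh. Hence the quotient is the one-dimensional quotient $\mathcal R_{G_F}(u)$ of the first direction, with $\omega=\mathcal O(h_1^{\beta_1}\tau_t^{-\alpha}+h_1^{\beta_1})\to0$. Now \eqref{ray} completes the proof.
\end{proof}

\section{Comparison with reported numerical results}\label{sec4}

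Table \ref{tab} places the new bounds beside the condition numbers computed in \cite[Table 4]{ZGL} for $M=N$. We have not run new experiments.

\begin{table}[ht]
\centering
\caption{Values of $\kappa_2(K_\tau)$ reported in \cite{ZGL}, and the bounds.}\label{tab}
\begin{tabular}{cccccc}
\hline
$(\alpha,\beta)$ & $N=16$ & $N=128$ & $1+\sigma$ & $1+\frac76\sigma$ & Bound in \cite{ZGL}\\
\hline
$(0.1,1.1)$ & 1.23 & 1.42 & 1.988 & 2.152 & 3.464\\
$(0.2,1.7)$ & 1.12 & 1.21 & 1.454 & 1.530 & 3.464\\
$(0.35,1.5)$ & 1.17 & 1.31 & 1.707 & 1.825 & 3.464\\
$(0.9,1.9)$ & 1.04 & 1.08 & 1.156 & 1.183 & none\\
\hline
\end{tabular}
\end{table}

The reported values decrease with $\beta$, as the new bounds do, and they grow slowly with $N$. By Theorems \ref{thm:upper} and \ref{thm:lower}, all their limit points as $M=N\to\infty$ lie between $1+\sigma$ and $1+\frac76\sigma$. The theorems do not say which of $K_\tau$ and $K_\sigma$ is better conditioned on a given coarse mesh.

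\section{Concluding remarks}\label{sec5}

We have studied bilateral preconditioning of the L2-type all-at-once system \eqref{system} for all $\alpha\in(0,1)$ and $\beta\in(1,2)$. Firstly, the bound $2\sqrt3$ of \cite{ZGL} was reduced to $1+\frac76\sin(\pi\beta/2)$ for the same preconditioner. Secondly, a variant of the same cost was shown to satisfy the bound $1+\sin(\pi\beta/2)$. Finally, when $h^\beta\tau_t^{-\alpha}\to0$, this constant is the exact limit of the best condition number over all preconditioners that are block diagonalized by the spatial sine transform.

For the unchanged preconditioner, the best coefficient of $\sin(\pi\beta/2)$ lies in $(1,\frac76]$, and we have not determined it. Other spatial schemes, such as the shifted Gr\"unwald formula, would require a substitute for Lemma \ref{lem:ground}.

\end{document}
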